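# Domain Generalization: Root Laws for the Number of Training Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a model can be fit from $n$ randomly drawn, fully observed domains, when the goal is low average loss on a new domain. Union bounds stop at about $e^n$ candidate predictors. We show that this is not the true limit.

For linear prediction with squared loss, assume that the input second moments are known, the optimal predictor has at most unit norm, and the between-domain covariance has Frobenius norm at most $\sigma$, where $\sigma\ge1$. If one of $M$ candidates is optimal, the worst-case minimax regret is of order $\min\{1,\sigma\sqrt{\log M}/n\}$. An oracle inequality covers the misspecified case. For bounded $\sigma$, it lets $n$ domains compete with every subset of $o(n^2/\log p)$ out of $p$ arbitrarily correlated features.

For binary classification on a finite input space, assume that the law of the unlabeled domains is known and that $j$ random domains overlap in a mean-square sense. For fixed $j$, overlap constant and accuracy, every class of VC dimension $D$ is agnostically learnable from $O(D^{1/j})$ labeled domains, however the labels vary between domains. The exponent is optimal for every $j$.

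These two estimators are nonconstructive. For noise-free labels we give an explicit algorithm.

## 1 Introduction

Training data often come from a handful of sources, such as hospitals, speakers or object classes. Each source supplies many examples, but the predictor must work on a source that was never seen. The usual analysis treats each domain as one sample point [2, 5]. It therefore asks for about as many domains as the model has parameters.

A small example shows what this analysis misses. Let the inputs be the points of the plane over a field with $Q$ elements, and let each domain be the uniform distribution on a random line. If $Q\approx n^2$, then $n$ labeled lines cover a vanishing fraction of the plane.

Empirical risk minimization can fail completely here. Suppose every true label is $+1$. Let the class contain the true classifier and, for each set of at most $n$ lines, the classifier that is positive exactly on their union. This class has $\log M=O(n\log n)$. It contains a hypothesis that is perfect on every training domain and wrong almost everywhere. The loss of that hypothesis has zero variance across the training domains, so a $T$-statistic does not expose it.

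However, the $n$ lines cross in about $n^2/2$ points. We show that a suitable learner can use the lines as if they were of order $n^2$ examples, whatever the hypothesis class. For hyperplanes in dimension $j$ the count becomes $n^j$.

Our starting point is the work of Foster, Kakade and Salakhutdinov [8], who set out to select many more features than domains by exploiting low between-domain variance. For symmetric domain effects, they control up to $e^{cn}$ single features with $T$-statistics. Their bound for subsets of $q$ features requires $qp^q\le(\delta/2)e^{n/8}$, which forces $q<n$. Featurewise bounds can be combined with $\ell_1$ methods when the features are well conditioned [3]. We assume nothing about the correlations between features.

The same obstacle appears in heavy-tailed estimation. A variance bound gives a single comparison a failure probability no better than exponential in $n$. Tournaments that take a union bound, as in [13], therefore need $n$ to exceed the entropy. The general-norm estimators of [6, 11] pay a Rademacher complexity, which can be as large as the error of the sample mean. Heavy tails can also make estimation strictly harder than in the Gaussian case [1]. Closer to our setting, Dwork, Hu and Shao [7] characterize the number of domains needed in the worst case over distributions on a given family, for a per-domain error criterion. That number can be linear in the VC dimension. Our bounds concern average loss and depend on the distribution over domains.

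**Our Contributions:** We show that the number of domains needed is a root of the model complexity, and we identify what determines the root.

- For linear prediction with known input second moments and a bounded optimal predictor, we prove an oracle inequality whose complexity term is $\log M/n^2$. The domain effects need finite variance but no symmetry (Theorem 1 and Corollary 2).
- For classification with a known law of unlabeled domains, we prove a $j$-th root law under $j$-wise overlap. It allows arbitrary changes in the labels between domains (Theorem 3). An explicit algorithm handles noise-free labels (Theorem 4).
- We prove matching lower bounds. The exponents cannot be improved even when the between-domain variability is extremely small (Theorem 5).

## 2 Setting

The training domains $d_1,\dots,d_n$ and the test domain are drawn independently from an unknown distribution. As in [8], we idealize the sample within each training domain as infinite. Throughout, $C$ and $c$ are positive absolute constants.

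**Linear prediction.** Let $X\in\mathbb R^p$ and $\mathcal L(w)=\mathbb E(Y-w\cdot X)^2$, where the expectation includes the domain. Following [8], the matrix $\Sigma=\mathbb E[XX^\top]$ is known from unlabeled data. If it is singular, we work in its range. Each training domain supplies the vector
$$Z=\Sigma^{-1/2}\,\mathbb E[XY\mid d].$$
Write $\mu=\mathbb EZ$, and let $\Gamma=\operatorname{Cov}(Z)$ be the *between-domain covariance*. The regret of $w$ is
$$R(w)=\mathcal L(w)-\min_v\mathcal L(v)=\|\Sigma^{1/2}w-\mu\|^2 .$$
We assume that $\Gamma$ is finite and that $\|\mu\|\le1$. The latter holds whenever $\mathbb EY^2\le1$.

Averaging the $Z$'s gives expected regret $\operatorname{tr}\Gamma/n$. Our bounds use instead
$$\|\Gamma\|_F^2=\mathbb E\langle Z-\mu,Z'-\mu\rangle^2,$$
where $Z'$ comes from an independent domain. The trace measures how large one domain's peculiarities are. The Frobenius norm measures how much two domains' peculiarities align. For eigenvalues $i^{-3/4}$, the trace grows like $p^{1/4}$ while the Frobenius norm stays bounded.

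**Classification.** The input space $\mathcal X$ is finite and the labels are $\pm1$. A domain is a pair $(U,f)$, where $U$ is its input distribution and $f(x)=\mathbb E[y\mid x,d]$. The learner sees $U$, and sees $f$ on the support of $U$.

We assume that the law $\nu$ of $U$ is known and finitely supported. This models plentiful unlabeled data tagged by domain. The law of $f$ given $U$ is arbitrary and unknown. No bound below depends on the size of $\mathcal X$ or of the support of $\nu$.

Let $\bar U=\mathbb EU$, discard the points where it vanishes, and put $r_U=U/\bar U$. With $\mu(x)=\mathbb E[r_U(x)f(x)]$ and the inner product of $L_2(\bar U)$, the error on a new domain is
$$\operatorname{err}(h)=\tfrac12\big(1-\langle h,\mu\rangle\big).$$

For independent $U_1,\dots,U_j\sim\nu$, define the *overlap* and the *overlap constant* by
$$\omega(U_1,\dots,U_j)=\mathbb E_{x\sim\bar U}\prod_{l=1}^j r_{U_l}(x),\qquad \kappa_j=\mathbb E\,\omega^2 .$$
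Since $\mathbb E\omega=1$, a bounded $\kappa_j$ says that $j$ random domains often meet in about the expected amount. Expanding the square gives
$$\kappa_j=\mathbb E_{x,x'\sim\bar U}\,\Omega(x,x')^j,\qquad \Omega(x,x')=\mathbb E[r_U(x)r_U(x')]. \tag{1}$$
We always have $\kappa_1=1$. For $j\ge2$, random hyperplanes in $\mathbb F_Q^{\,j}$ have $\kappa_j\le2$, although each one covers only a $1/Q$ fraction of the inputs.

## 3 Model Selection with Few Domains

All proofs are in the Appendix.

### 3.1 Choosing Among Many Predictors

We first consider a fixed list of candidates.

**Theorem 1.** *Work in the linear setting with $n\ge2$. Fix candidates $w_1,\dots,w_M$, weights $\pi_i>0$ with $\sum_i\pi_i\le1$, and $\eta\in(0,1]$. There is a randomized estimator $\hat w$ such that, for every distribution over domains with the given $\Sigma$, with $\|\mu\|\le1$ and with finite $\Gamma$,*
$$\mathbb E R(\hat w)\le\min_i\left\{(1+\eta)R(w_i)+\frac{C\log(e/\pi_i)}{\eta\,n^2}\right\}+\eta\|\Gamma\|_F^2 .$$

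The estimator does not know $\Gamma$, and its output need not be a candidate. Suppose that $M\ge2$, that some candidate is optimal, and that $\|\Gamma\|_F\le\sigma$ for a known $\sigma\ge1$. Take uniform weights and $\eta=\sqrt{\log M}/(n\sigma)$, or predict $0$ if $\sigma\sqrt{\log M}>n$. This gives
$$\mathbb ER(\hat w)\le C\min\left\{1,\ \frac{\sigma\sqrt{\log M}}{n}\right\}. \tag{2}$$
For bounded $\sigma$, the regret thus tends to zero with as many as $e^{o(n^2)}$ candidates.

The proof spends an information budget twice. Put a prior on the problem. The index of the best candidate carries at most $\log M$ nats, so some training domain reveals only $O(\log M/n)$ of them. We draw a synthetic copy of that domain which depends on the truth only through this index. Some later domain then shares only $O(\log M/n^2)$ nats with the copy.

The two are therefore nearly independent given the past. On the other hand, their centered inner product is large whenever the posterior mean is much worse than the best candidate. The fluctuations of this inner product are governed by $\|\Gamma\|_F$.

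Each use of the chain rule is a form of the pinning argument of [12, 14]. Second differences of the information sequence are studied in [15], and conditionally independent copies are the device of [18]. The Frobenius norm is also familiar from inner-product statistics for high-dimensional means; see [4]. The new step is to iterate pinning through copies. This makes the argument insensitive to the unknown noise law, whose entropy may be arbitrarily large.

### 3.2 Subset Selection

For $S\subseteq\{1,\dots,p\}$, let $w_S$ be the best weight vector supported on $S$.

**Corollary 2.** *In the linear setting, let $n\ge4$ and $\eta\in(0,1]$. There is a randomized estimator such that, whenever $\|\mu\|\le1$ and $\Gamma$ is finite,*
$$\mathbb ER(\hat w)\le\min_S\left\{(1+\eta)R(w_S)+\frac{C(|S|+1)\log(ep)}{\eta\,n^2}\right\}+3\eta\|\Gamma\|_F^2 .$$

For bounded $\|\Gamma\|_F$, we can therefore compete with subsets of size $o(n^2/\log p)$. When $\log p=o(n)$, this allows many more features than domains, with no condition on $\Sigma$.

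If an actual subset of size $q$ is wanted, let $\tilde w$ be the $q$-sparse vector nearest to $\hat w$ in the $\Sigma$-norm. The triangle inequality gives $R(\tilde w)\le8R(\hat w)+2R(w_S)$ for every $|S|\le q$.

The corollary does not subsume the bound of [8]. That bound is computed from the data, holds with high probability, and uses symmetry in place of second moments. Ours holds in expectation, and applies when there are too few domains for that bound.

### 3.3 Higher-Order Overlap

The square root comes from pairs of domains. When larger groups overlap, the copying step can be repeated.

**Theorem 3.** *Work in the classification setting with $\nu$ known. Let $j\ge1$ be an integer, let $\varepsilon\in(0,1)$, and let $\mathcal H$ be a class of $M\ge2$ classifiers. If*
$$n\ \ge\ 8j\,(3/\varepsilon)^{2^{j+2}}\,(\kappa_j\log_2M)^{1/j},$$
*then there is a randomized learner with output $\hat h\in\mathcal H$ such that, for every law of $f$ given $U$,*
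$$\mathbb E\operatorname{err}(\hat h)\le\min_{h\in\mathcal H}\operatorname{err}(h)+\varepsilon .$$

A class of VC dimension $D\ge1$ has an $\varepsilon$-cover, in disagreement probability under $\bar U$, of size at most $e(D+1)(2e/\varepsilon)^D$ [9]. Applying the theorem to this cover shows that
$$n=O_{j,\varepsilon}\big((\kappa_jD)^{1/j}\big)$$
labeled domains give excess error $2\varepsilon$. The case $j=1$ is the usual linear dependence on $D$. Since $\nu$ is known, the learner can choose the best $j$.

### 3.4 Practice: The Grid Algorithm

Suppose now that one $h^*\in\mathcal H$ gives the correct label in every domain. Then the root law has an explicit algorithm and a much better dependence on accuracy.

We use the one-inclusion rule of Haussler, Littlestone and Warmuth [10]. Given a finite list of inputs with all labels but one revealed, it predicts the remaining label, without regard to the order of the list. For every list and every target in a class of VC dimension $D$, at most $D$ of these leave-one-out predictions are wrong.

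Let $n=jm$, and arrange the training input distributions as $U_{l,i}$, with $1\le l\le j$ and $1\le i\le m$. To classify $x$:

1. Draw $j$ independent *unlabeled* domains $U_{1,0},\dots,U_{j,0}$ from the law $r_U(x)\nu(U)$. All of them contain $x$.
2. Call a cell $\mathbf i\in\{0,\dots,m\}^j$ nonempty if $\omega(U_{1,i_1},\dots,U_{j,i_j})>0$. Put $x_{\mathbf 0}=x$. For every other nonempty cell, independently draw $x_{\mathbf i}$ with probability proportional to $\bar U\prod_l r_{U_{l,i_l}}$.
3. Each $x_{\mathbf i}$ with $\mathbf i\ne\mathbf 0$ lies in a training domain, so its label is known. Predict the label of $x_{\mathbf 0}$ with the one-inclusion rule.

**Theorem 4.** *Suppose that $\nu$ is known and that all labels are given by a member of a class of VC dimension $D$. The grid algorithm has expected error at most*
$$\sqrt{\kappa_jD/(m+1)^j}.$$
*If $\omega\le K$ always, its expected error is at most $KD/(m+1)^j$.*

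## 4 Lower Bounds

We report no experiments. Instead, we give examples showing that no method can improve the main dependences above.

**Theorem 5.**

*(a) For all $n\ge1$, $M\ge2$ and $\sigma>0$, there is a family of linear problems with a common $\Sigma$ and a common list of at most $M$ candidates, with the following properties. In each problem $\|\mu\|\le1$, $\|\Gamma\|_F=\sigma$, and some candidate is optimal. Every estimator has expected regret at least $c\min\{1,\sigma\sqrt{\log M}/n\}$ on one of the problems.*

*(b) For all integers $j,D\ge1$ and all $\kappa\ge2$, there are a law $\nu$ with $\kappa_j\le\kappa$ and a class of size $2^D$ with the following property. If*
$$n\le\tfrac14\min\big\{D,\ ((\kappa-1)D)^{1/j}\big\},$$
*then every learner has expected error at least $1/4$ on some noise-free target in the class.*

*(c) For all integers $j,n\ge1$ and all $\alpha>0$, there are a law $\nu$ and a class of size $M$ with*
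$$\kappa_j\le1+2^{-n^{\alpha/2}},\qquad \log M\le C_{j,\alpha}\,n^{j+\alpha},$$
*on which every learner has expected error at least $1/4$ for some noise-free target. For $j=2$, the example also gives linear problems with $\|\mu\|=1$, $\|\Gamma\|_F^2\le2^{-n^{\alpha/2}}$ and an optimal candidate, whose minimax regret is at least $1/2$.*

Part (a) matches (2). Part (b) matches the dependence of Theorem 3 on both $\kappa_j$ and the class size, in the range where that dependence improves on the linear one.

Part (c) shows that small variance cannot substitute for further domains. At $e^{n^{2+\alpha}}$ candidates, linear prediction can fail even when the between-domain covariance is smaller than every inverse power of $n$. The example uses the low-degree restrictions that underlie locally decodable codes [17].

## 5 Discussion

The number of domains need not be proportional to the size of the model. It can be a square root in linear prediction with bounded $\|\Gamma\|_F$, and a $j$-th root in classification with $j$-wise overlap. The example in the Introduction shows that these gains do not come from uniform convergence. The learner has to use the way the domains fit together.

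Several limitations remain. The estimators of Theorems 1 and 3 come from a minimax theorem, and we have no efficient implementation. The dependence on $\varepsilon$ in Theorem 3 is very poor, and we do not claim that it is optimal. Theorem 3 also needs the law of the unlabeled domains, whereas Theorem 1 needs only pooled second moments. We do not know whether the pooled input distribution suffices for $j\ge3$, or whether the root law holds for noninteger $j$, with $\kappa_j$ defined by (1).

## Appendix

We begin with two standard lemmas. Information is measured in nats.

**Lemma 6.** *Let $\mathcal P$ be a set of laws on a countable space. Let the actions form a compact convex subset of a Euclidean space, with a loss that is convex and continuous in the action for each $P\in\mathcal P$. Let $b:\mathcal P\to\mathbb R$. Suppose that for every finitely supported prior on $\mathcal P$, some estimator based on $n$ samples has Bayes risk at most $\mathbb E\,b(P)$. Then one estimator has risk at most $b(P)$ for every $P\in\mathcal P$.*

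*Proof.* The estimators form a compact convex set in the product topology. Each risk is convex on this set, and continuous by dominated convergence.

The minimax theorem [16] allows us to exchange the minimum and maximum of a continuous convex-concave function on compact convex sets. Apply it to the risk minus $b$, with priors on a fixed finite subset of $\mathcal P$. This gives an estimator that satisfies the bound on that subset. The closed sets $\{\text{risk at }P\le b(P)\}$ thus have the finite intersection property, so they have a common point. ∎

**Lemma 7.** *Let $V_1,V_2,V_3$ be discrete, with $I(V_1;V_2\mid V_3)\le\iota$. Let $\mathbb E^*$ refer to the law that keeps the marginals of $(V_1,V_3)$ and $(V_2,V_3)$ but makes $V_1$ and $V_2$ independent given $V_3$. If a function $T$ of the three variables has $\mathbb E^*T=0$ and $\mathbb ET^2,\ \mathbb E^*T^2\le v$, then $\mathbb ET\le2\sqrt{\iota v}$.*

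*Proof.* Let $a$ and $a^*$ be the two mass functions. We have $\sum(\sqrt a-\sqrt{a^*})^2\le\mathrm{KL}(a\|a^*)\le\iota$. By Cauchy–Schwarz,
$$\sum T(a-a^*)\le\sqrt\iota\,\Big(\sum T^2(\sqrt a+\sqrt{a^*})^2\Big)^{1/2}\le2\sqrt{\iota v}.\qquad∎$$

Now we prove the result for linear prediction.

### Proof of Theorem 1

**Reduction to a prior.** Round each coordinate of each $Z_k$ to a fine lattice, independently and without bias. This preserves $\mu$. For a fine enough lattice it adds a covariance of Frobenius norm at most $1/n$. The new covariance, again called $\Gamma$, has squared Frobenius norm at most twice the old one plus $2/n^2$.

Put $\theta_i=\Sigma^{1/2}w_i$ and $m=\lfloor n/2\rfloor\ge n/3$. It suffices to estimate $\mu$, for all lattice laws $P$ with $\|\mu\|\le1$ and finite covariance, with expected squared error at most
$$b(P)=\min_i\left\{(1+\eta)\|\theta_i-\mu\|^2+\frac{230\log(1/\pi_i)}{\eta m^2}\right\}+\frac{\eta}{14}\|\Gamma\|_F^2. \tag{3}$$
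We apply Lemma 6, with actions in the unit ball.

Fix a finitely supported prior. Draw $P$ from it, and then draw $Z_1,\dots,Z_n$ independently from $P$. Let $\mathcal F_t$ denote the first $t$ observations, and let $J=J(P)$ attain the minimum in (3). Define
$$A=\mathbb E\|\theta_J-\mu\|^2,\qquad G=\mathbb E\|\Gamma\|_F^2,\qquad H=\mathbb E\log(1/\pi_J).$$
The entropy of $J$ is at most $H$.

**Two uses of the chain rule.** Since $\sum_{t=0}^{m-1}I(J;Z_{t+1}\mid\mathcal F_t)\le H$, there is a $t<m$ with
$$I(J;Z_{t+1}\mid\mathcal F_t)\le H/m .$$
Draw $(P',W)$ from the conditional law of $(P,Z_{t+1})$ given $(J,\mathcal F_t)$, using fresh randomness. By data processing,
$$\sum_{s=t}^{t+m-1}I(W;Z_{s+1}\mid\mathcal F_s)=I(W;Z_{t+1},\dots,Z_{t+m}\mid\mathcal F_t)\le I(W;J\mid\mathcal F_t)\le\frac Hm .$$
Hence there is an $s$ with $t\le s<n$ and
$$I(W;Z_{s+1}\mid\mathcal F_s)\le\iota:=H/m^2. \tag{4}$$
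We use the estimator $\hat\mu=\mathbb E[\mu\mid\mathcal F_s]$, and write $\rho=\mathbb E\|\mu-\hat\mu\|^2$ for its Bayes risk. Consider
$$T=\langle W-\hat\mu,\ Z_{s+1}-\hat\mu\rangle .$$

**The mean of $T$.** Let $\mu'$ and $\Gamma'$ be the mean and covariance of $P'$, and let $\bar\mu=\mathbb E[\mu\mid J,\mathcal F_t]$. Since $\theta_J$ is a function of $J$,
$$\mathbb E\|\mu-\bar\mu\|^2\le A .$$
Given $(P,P',\mathcal F_s)$, the vectors $W$ and $Z_{s+1}$ are independent, with laws $P'$ and $P$. Also $\mathbb E[\mu'\mid P,\mathcal F_s]=\bar\mu$. Therefore
$$2\,\mathbb ET=2\,\mathbb E\langle\bar\mu-\hat\mu,\mu-\hat\mu\rangle=\mathbb E\|\bar\mu-\hat\mu\|^2+\rho-\mathbb E\|\mu-\bar\mu\|^2\ge\rho-A. \tag{5}$$
If $W$ and $Z_{s+1}$ are made independent given $\mathcal F_s$, the mean of $T$ is zero, because $\mathbb E[Z_{s+1}\mid\mathcal F_s]=\hat\mu$.

**The second moment of $T$.** Independent vectors with second-moment matrices $N_1$ and $N_2$ have mean squared inner product
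$$\operatorname{tr}(N_1N_2)\le\tfrac12\big(\|N_1\|_F^2+\|N_2\|_F^2\big).$$
Given $(P,P',\mathcal F_s)$, the matrix for $Z_{s+1}-\hat\mu$ is $\Gamma+(\mu-\hat\mu)(\mu-\hat\mu)^\top$. Since $\|\mu-\hat\mu\|\le2$, its squared Frobenius norm is at most $2\|\Gamma\|_F^2+8\|\mu-\hat\mu\|^2$. The same bound holds for $W-\hat\mu$, with $\Gamma'$ and $\mu'$.

The variables $P$ and $P'$ are independent and identically distributed given $(J,\mathcal F_t)$. So $\mathbb E\|\Gamma'\|_F^2=G$ and $\mathbb E\|\mu'-\mu\|^2\le2A$. It follows that $\mathbb E\|\mu'-\hat\mu\|^2\le4A+2\rho$, and thus
$$\mathbb ET^2\le v:=2G+16A+12\rho .$$
The bound uses only the separate laws of $(P,\mathcal F_s)$ and $(P',\mathcal F_s)$. It therefore also holds when $(P',W)$ and $(P,Z_{s+1})$ are made independent given $\mathcal F_s$.

**Conclusion.** Lemma 7, together with (4) and (5), gives
$$\rho-A\le4\sqrt{\iota v}\le\frac{\eta}{40}\,v+\frac{160\,\iota}{\eta}.$$
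Rearranging,
$$(1-0.3\eta)\rho\le(1+0.4\eta)A+0.05\,\eta G+160\,\iota/\eta .$$
Since $\eta\le1$, we obtain
$$\rho\le(1+\eta)A+\frac{\eta G}{14}+\frac{230\,H}{\eta m^2}=\mathbb E\,b(P).$$
Lemma 6 now yields (3). ∎

### Proof of Corollary 2

Round all observations as above. Let $\bar Z$ be the average of the first $\lfloor n/2\rfloor$ of them. Let $\Pi_S$ be the orthogonal projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $S$. The candidate $\theta_S=\Pi_S\bar Z$ satisfies
$$\mathbb E\|\theta_S-\mu\|^2=R(w_S)+\frac{\operatorname{tr}(\Pi_S\Gamma)}{\lfloor n/2\rfloor}\le R(w_S)+\frac{3\sqrt{|S|}\,\|\Gamma\|_F}{n}.$$

Condition on the first half of the data. Apply (3) to the second half, with weights $\pi_S=\frac12(2p)^{-|S|}$, which sum to at most one. Then take expectations, and use
$$(1+\eta)\frac{3\sqrt{|S|}\,\|\Gamma\|_F}{n}\le\eta\|\Gamma\|_F^2+\frac{9|S|}{\eta n^2}.$$
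The total coefficient of the rounded $\|\Gamma\|_F^2$ is $15\eta/14$. Undoing the rounding doubles this coefficient and adds $O(n^{-2})$. ∎

Next we repeat the copying step to obtain the higher roots.

### Proof of Theorem 3

**Reduction to a prior.** On the support of $U$, replace each $f(x)$ by a random sign with mean $f(x)$. Set $f=1$ elsewhere. This preserves $\mu$ and makes the sample space finite.

We apply Lemma 6, with distributions on $\mathcal H$ as actions. Fix a finitely supported prior on the laws $P$ of $(U,f)$ that have $U\sim\nu$. Write $O=(P,d_1,\dots,d_n)$ for the whole experiment, $\mathcal F_t$ for the first $t$ domains, and $\hat\mu_t=\mathbb E[\mu\mid\mathcal F_t]$. Set
$$H=\log_2M,\qquad B=\big\lceil(3/\varepsilon)^{2^{j+1}}\big\rceil,\qquad \delta=B^{-1/2},\qquad m=\big\lceil(B\kappa_jH)^{1/j}\big\rceil .$$
The hypothesis on $n$ ensures that $n\ge Bjm$.

Martingale increments are orthogonal and $\|\mu\|\le1$. So one of $B$ consecutive windows of length $jm$, say the one starting at time $a$, satisfies
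$$\mathbb E\|\hat\mu_t-\hat\mu_a\|^2\le\delta^2\qquad(a\le t\le a+jm). \tag{6}$$
Let $\hat h$ maximize $\langle h,\hat\mu_a\rangle$ over $\mathcal H$, and let $g_0\in\mathcal H$ be a best classifier for $P$. Since $\mathbb E\langle\hat h,\mu\rangle=\mathbb E\langle\hat h,\hat\mu_a\rangle\ge\mathbb E\langle g_0,\hat\mu_a\rangle$, the Bayes excess error is at most $\gamma_0/2$, where
$$\gamma_0=\mathbb E\langle g_0,\mu-\hat\mu_a\rangle .$$

**A chain of copies.** We construct times $a=t_0\le t_1\le\dots\le t_j$ and synthetic domains $(U'_l,g_l)$. Write $\mathcal U_l=(U'_1,\dots,U'_l)$. The construction will satisfy:

1. The entries of $\mathcal U_l$ are independent draws from $\nu$, and are independent of $O$.
2. $I(g_l;O\mid\mathcal U_l,\mathcal F_{t_l})\le H/m^l$.

Both properties hold for $l=0$. Suppose they hold for $l-1$. By the chain rule, there is a $t_l\in[t_{l-1},t_{l-1}+m-1]$ such that
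$$I(g_{l-1};d_{t_l+1}\mid\mathcal U_{l-1},\mathcal F_{t_l})\le H/m^l. \tag{7}$$
Put $\mathcal G_l=(g_{l-1},\mathcal U_{l-1},\mathcal F_{t_l})$. Draw $(U'_l,g_l)$ from the conditional law of $d_{t_l+1}$ given $\mathcal G_l$, using fresh randomness.

The earlier copies depend only on $P$, $\mathcal F_{t_{l-1}}$ and their own randomness. So this conditional law is the mixture $\mathbb E[P\mid\mathcal G_l]$. Its first marginal is $\nu$ whatever the value of $\mathcal G_l$, which proves property 1. For property 2, the chain rule and data processing give
$$I(g_l;O\mid\mathcal U_l,\mathcal F_{t_l})\le I\big((U'_l,g_l);O\mid\mathcal U_{l-1},\mathcal F_{t_l}\big)\le I\big((U'_l,g_l);g_{l-1}\mid\mathcal U_{l-1},\mathcal F_{t_l}\big).$$
The right side equals the information in (7). All the times used lie in the window (6).

**Correlation survives each copy.** Draw $x\sim\bar U$ independently of everything else, and evaluate all functions at $x$. Define
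$$\phi_l=\prod_{i\le l}r_{U'_i}(x),\qquad \gamma_l=\mathbb E\big[\phi_l\,g_l\,(\mu-\hat\mu_a)\big].$$
Property 1 gives $\mathbb E[\phi_l\mid x,O]=1$. In particular, (6) implies that $\mathbb E[\phi_l|\hat\mu_t-\hat\mu_a|]\le\delta$ throughout the window.

Fix $l\ge1$, and put
$$\bar\mu=\mathbb E[\mu\mid\mathcal G_l],\qquad \Delta=\mathbb E\big[\phi_{l-1}(\bar\mu-\hat\mu_{t_l})^2\big].$$
Given $x$, $O$ and the earlier copies, the mean of $r_{U'_l}g_l$ is $\bar\mu$. Since $|\bar\mu|\le1$,
$$\gamma_l=\mathbb E\big[\phi_{l-1}\bar\mu\,(\mu-\hat\mu_a)\big]\ge\mathbb E\big[\phi_{l-1}\bar\mu\,(\mu-\hat\mu_{t_l})\big]-\delta=\Delta-\delta .$$
For the last equality, subtract $\mathbb E[\phi_{l-1}\hat\mu_{t_l}(\mu-\hat\mu_{t_l})]=0$, and then condition on $(x,\mathcal G_l)$.

The sign $g_{l-1}$ is also determined by $(x,\mathcal G_l)$. Cauchy–Schwarz therefore gives
$$\gamma_{l-1}\le\mathbb E\big[\phi_{l-1}g_{l-1}(\bar\mu-\hat\mu_{t_l})\big]+\delta\le\sqrt\Delta+\delta .$$
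Writing $e_l=\gamma_l+\delta$, we have shown that $e_l\ge0$ and
$$e_{l-1}\le\sqrt{e_l}+2\delta. \tag{8}$$

**The last copy has little correlation.** Let
$$T=\mathbb E_x\big[\phi_j\,g_j\,(\mu-\hat\mu_{t_j})\big],$$
where the average is over $x$ only. Then $|T|\le2\,\omega(\mathcal U_j)$.

Apply Lemma 7 to $g_j$ and $P$, conditionally on $(\mathcal U_j,\mathcal F_{t_j})$. Under the decoupled law, $T$ has mean zero, because property 1 gives $\mathbb E[\mu\mid\mathcal U_j,\mathcal F_{t_j}]=\hat\mu_{t_j}$. Under both laws, its second moment is at most $4\kappa_j$. By property 2 and the choice of $m$,
$$\mathbb ET\le4\sqrt{\kappa_jH/m^j}\le4\delta .$$
Thus $e_j\le\mathbb ET+2\delta\le6\delta$.

Since $\sqrt6+2<6$ and $\delta\le1$, downward induction using (8) gives $e_l\le6\,\delta^{2^{l-j}}$. The Bayes excess error is therefore at most $3\,\delta^{2^{-j}}\le\varepsilon$. Lemma 6 completes the proof. ∎

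### Proof of Theorem 4

Consider a reference experiment in which all the $U_{l,i}$, including those with $i=0$, are independent draws from $\nu$. Every nonempty cell, including $\mathbf 0$, receives a point as in step 2. Let $E_{\mathbf i}$ be the event that cell $\mathbf i$ is nonempty and its leave-one-out prediction is wrong.

At most $D$ of these events occur. Permuting the indices $0,\dots,m$ separately for each $l$ preserves the experiment, and these permutations act transitively on the cells. Hence
$$\Pr\nolimits_{\rm ref}(E_{\mathbf 0})\le D/(m+1)^j .$$

In the actual experiment, $(x,U_{1,0},\dots,U_{j,0})$ has mass function
$$\bar U(x)\prod_l r_{U_{l,0}}(x)\,\nu(U_{l,0}).$$
This is its reference mass function multiplied by $\omega=\omega(U_{1,0},\dots,U_{j,0})$. All the remaining conditional laws agree. So the expected error equals $\mathbb E_{\rm ref}[\omega\,\mathbf 1_{E_{\mathbf 0}}]$. Cauchy–Schwarz gives the first bound, and $\omega\le K$ gives the second. ∎

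Finally, we prove the lower bounds. In each case it suffices to bound the average risk for a uniformly random target.

### Proof of Theorem 5

**(a)** Put $k=\lfloor\log_2M\rfloor$, $\tau^2=\sigma/\sqrt k$ and $a^2=\min\{1/k,\tau^2/n\}$. In every domain let $X\sim N(0,I_k)$ and $Y=Z\cdot X$. Across domains let $Z\sim N(\mu,\tau^2I_k)$, where $\mu$ is one of the candidates $\{\pm a\}^k$. Then $\|\mu\|\le1$ and $\|\Gamma\|_F=\sigma$.

Since $a\sqrt n/\tau\le1$, every rule mistakes each sign of $\mu$ with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. The expected regret is therefore at least
$$\Phi(-1)\,ka^2=\Phi(-1)\min\{1,\sigma\sqrt k/n\}.$$

**(b)** Put $N=\min\{D,((\kappa-1)D)^{1/j}\}$ and $k=\lceil D/N\rceil\le2D/N$. Let $\mathcal X$ have $D$ points, and let the class contain all labelings. Let $U$ be uniform on a uniformly random $k$-element subset.

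Then $\Omega(x,x)=D/k\le N$, while $\Omega(x,x')\le1$ for $x\ne x'$. By (1), $\kappa_j\le1+N^j/D\le\kappa$. If $n\le N/4$, the training domains leave at least half of the points unseen. The labels of those points are uniform given the data, so the expected error is at least $1/4$.

**(c)** Choose an integer $k\ge2/\alpha$, and put
$$u=jk+1,\qquad t=u\lceil n^{1/k}\rceil,\qquad b=\lceil n^{\alpha/2}\rceil+\lceil\log_2(4u)\rceil,\qquad Q=2^b .$$
Then $Q\ge2t$. Let $\mathcal X=\mathbb F_Q^{\,u}$, and let $U$ be uniform on a uniformly random affine subspace of codimension $k$.

The class consists of the functions $(-1)^{\operatorname{Tr}\psi(x)}$, where $\psi$ is a polynomial of degree at most $t$ and $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_2$ is the trace. Its size satisfies
$$\log_2M\le b\binom{t+u}{u}\le C_{j,\alpha}\,n^{\alpha/2+u/k}\le C_{j,\alpha}\,n^{j+\alpha}.$$
On the diagonal, $\Omega=Q^k$. Off the diagonal, $\Omega=Q^k(Q^{u-k}-1)/(Q^u-1)\le1$. By (1),
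$$\kappa_j\le1+Q^{jk-u}=1+1/Q\le1+2^{-n^{\alpha/2}} .$$

Vanishing on one training subspace imposes at most $\binom{t+u-k}{u-k}$ linear conditions on a polynomial of degree at most $t$. Moreover,
$$\binom{t+u}{u}\Big/\binom{t+u-k}{u-k}=\prod_{i=0}^{k-1}\frac{t+u-i}{u-i}>(t/u)^k\ge n .$$
So some nonzero polynomial $g$ of degree at most $t$, depending only on the training subspaces, vanishes on all of them. By the Schwartz–Zippel bound, $g$ is nonzero on at least a fraction $1-t/Q\ge1/2$ of the inputs.

Draw the target polynomial $\psi$ uniformly. Its posterior is invariant under $\psi\mapsto\psi+\lambda g$ for every $\lambda\in\mathbb F_Q$. Wherever $g(x)\ne0$, the label of $x$ is therefore uniform given the data. This proves that the expected error is at least $1/4$.

For $j=2$, use the indicators of the points of $\mathcal X$ as features, and the members of the class as candidates. If $h^*$ is the target, then $Z_x=\sqrt{\bar U(x)}\,r_U(x)h^*(x)$. Hence $\|\mu\|=1$, and
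$$\|\Gamma\|_F^2=\mathbb E_{x,x'}\big(\Omega(x,x')-1\big)^2=\kappa_2-1\le2^{-n^{\alpha/2}} .$$
A uniform sign has posterior variance one. Every estimator therefore has expected regret at least $1/2$. ∎
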